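# Proximal Causal Learning with Two Scalar Proxies: Generic Identification and Minimax Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal effect estimation when an unobserved confounder of arbitrary dimension is seen only through two scalar proxies. Proximal methods usually require complete proxies and a solution to an integral equation, and hence, in practice, proxies at least as rich as the confounder. We show that independent randomness in the two proxy mechanisms can replace these requirements. (a) One explicit formula identifies the effect for almost every pair of mechanisms, including models in which both proxies are almost surely incomplete and neither bridge function exists. (b) Under kernel smoothness assumptions on the latent outcome regression and inverse propensity, a moment restriction estimator with band-pass kernels converges at a polynomial rate. It chooses its kernels and regularization from the data, and its exponent stays bounded away from zero as the dimension of the confounder grows. (c) This rate is minimax optimal up to logarithmic factors.

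## 1. Introduction

Proximal causal learning corrects for an unobserved confounder $U$ using two proxies, $Z$ and $W$. Miao et al. (2018) identify the effect of a treatment $A$ on an outcome $Y$ under two analytic conditions: $Z$ is *complete* for $U$, and a Fredholm equation has a solution, called a *bridge function*. Mastouri et al. (2021) assume that the bridge lies in a reproducing kernel Hilbert space (RKHS). They estimate it by two-stage regression and by proxy maximum moment restriction (PMMR).

These conditions are hard to justify (Guo et al., 2025). The usual guide is an order condition, under which each proxy has at least the dimension of $U$. Deaner (2018) recommends it, and Muller et al. (2026) build a version of it into their prior. Yet a confounder such as health or ability may have many more dimensions than its available measurements.

Existing relaxations keep part of this structure or change the target. Kallus et al. (2021) drop completeness but use bridges on both sides. Jung (2026) uses an outcome-relevant form of completeness. Ghassami et al. (2023) obtain bounds, and Shen et al. (2026) study least-squares solutions of equations that may be unsolvable. Convergence rates rest on source or link conditions for the integral equation (Bennett et al., 2023; Meunier et al., 2024).

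Our starting point is a remark in Appendix A of Mastouri et al. (2021), which suggests that failures of completeness disappear under small perturbations. Andrews (2017) and Chen et al. (2014) prove genericity results of this kind, while Stinchcombe (working paper) shows that solvability of the integral equation is atypical. We ask instead whether the *causal effect* can be learned generically, whether or not the two conditions hold.

The answer is yes. Each Fourier or wavelet coefficient of the density of a proxy given $U$ is a function of $U$. Under a random perturbation, these functions act as random features of the confounder (Rahimi and Recht, 2008). A scalar proxy then resembles the many noisy measurements used by Kallus et al. (2018), although with rapidly decreasing strength. Our formulation borrows from smoothed analysis (Spielman and Teng, 2004) and from the use of independent mechanisms to detect confounding (Janzing and Schölkopf, 2018).

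We prove an identification formula (Theorem 1) and show that it applies where the classical conditions fail (Proposition 1). We then give a self-tuning version of PMMR (Theorem 2) and a matching lower bound (Theorem 3). Within our model, this answers the question of Mastouri et al. (2021) of how to choose the PMMR kernel. We know of no earlier identification result or minimax rate for this setting.

## 2. Background

We write $s_k(\cdot)$ for the $k$th largest singular value. Norms are Euclidean for vectors and operator norms for matrices. The symbol $\lesssim$ hides constants that depend only on fixed parameters.

### 2.1 The Proxy Model

Let $Z,W\in[0,1]$ and $|Y|\le1$. The confounder $U$ takes values in any standard Borel space. Observed covariates are omitted.

Fix a treatment level $a$. Let $\pi$ be the law of $U$ given $A=a$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$. Put $m(u)=\mathbb E[Y\mid A=a,U=u]$.

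**Assumption 1 (Structure).** $Y\perp Z\mid A,U$ and $W\perp(A,Z)\mid U$. The law of $U$ has a density $r\in L^2(\pi)$ with respect to $\pi$.

The function $r$ is a normalized inverse propensity. The target is
$$\beta=\mathbb E[Y\mid do(A=a)]=\mathbb E\,m(U)=\langle m,r\rangle .$$
An outcome bridge $h$ and a treatment bridge $q$ are solutions in $L^2[0,1]$ of
$$\mathbb E[Y-h(W)\mid A=a,Z]=0,\qquad \mathbb E[q(Z)\mid A=a,W]=\rho(W)/\rho(W\mid a),\tag{1}$$
where $\rho$ denotes densities. A proxy $V$ is complete if $\mathbb E[l(U)\mid A=a,V]=0$ implies $l=0$ in $L^2(\pi)$.

Fix an orthonormal basis $1,\varphi_1,\varphi_2,\dots$ of $L^2[0,1]$. For a power of two $N$, define the *band* $\mathcal J_N=\{N,\dots,2N-1\}$. We require $\sum_{j\in\mathcal J_N}\varphi_j^2\lesssim N$ pointwise, as holds for trigonometric and wavelet bases. The basis is *localized* if each point lies in the supports of boundedly many functions of each band, as for Haar and periodized Daubechies wavelets.

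The *modes* of the two mechanisms are
$$b_i(u)=\mathbb E[\varphi_i(Z)\mid A=a,U=u],\qquad c_j(u)=\mathbb E[\varphi_j(W)\mid U=u].$$
Under Assumption 1, the following observable moments are latent inner products:
$$\begin{aligned}
T_{ij}&=\mathbb E[\varphi_i(Z)\varphi_j(W)\mid a]=\langle b_i,c_j\rangle,\\
g_i&=\mathbb E[Y\varphi_i(Z)\mid a]=\langle b_i,m\rangle,&
\alpha_j&=\mathbb E\,\varphi_j(W)=\langle c_j,r\rangle,\\
\bar b_i&=\mathbb E[\varphi_i(Z)\mid a]=\langle b_i,1\rangle,&
\bar c_j&=\mathbb E[\varphi_j(W)\mid a]=\langle c_j,1\rangle .
\end{aligned}\tag{2}$$

### 2.2 Generic Mechanisms

A *model* fixes $m$ and the law of $(U,A)$, and draws the modes at random. Let $\mathcal V$ be the event that the modes come from conditional densities bounded by a constant $R\ge1$. On $\mathcal V$, the model supplies a joint law with these components that satisfies Assumption 1. It is otherwise unrestricted. The mechanisms are drawn once, and all observations share them.

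**Definition 1.** Random modes $(c_j)$ are *generic with profile $\Sigma$* if $\Sigma$ is a non-random, bounded, positive, injective operator on $L^2(\pi)$, and there are constants $v_N>0$ such that, for each $f\in L^2(\pi)$,
$$v_N^{-1}\sum_{j\in\mathcal J_N}\langle c_j,f\rangle^2\longrightarrow\langle f,\Sigma f\rangle\quad\text{almost surely.}$$
We scale $v_N$ so that $\langle1,\Sigma1\rangle=1$.

The null set may depend on $f$, so this property does not imply completeness. Two standard Gaussian perturbations have it (Appendix B).

**Example 1 (Matérn perturbation).** Let $U$ lie in the $d$-dimensional torus, and let $\pi$ have a density bounded above and away from zero. Use real trigonometric bases $\varphi_j$ and $\psi_k$. To any smooth, periodic, positive conditional density, add the field
$$\sum_{j\ge1,\;k\in\mathbb Z^d}\sigma_{jk}\xi_{jk}\varphi_j(w)\psi_k(u),\qquad \sigma_{jk}=\sigma\,(1+\lceil j/2\rceil^2+|k|^2)^{-\gamma/2}.$$
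Here $\gamma>(d+1)/2$ and the $\xi_{jk}$ are independent standard normals. The field is continuous, so the sum is a density with probability tending to one as $\sigma\downarrow0$. The profile is boundedly invertible.

**Example 2 (Product-kernel perturbation).** Let $k$ be a bounded kernel on the latent space whose integral operator on $L^2(\pi)$ is injective. Write $\|\cdot\|_k$ for its RKHS norm. Set $c_j=c_j^0+j^{-\gamma}G_j$ with $\gamma>1/2$, where the $G_j$ are independent centred Gaussian processes with covariance $k$. The $c_j^0$ are non-random, with $\sum_j j^{2\gamma}\|c_j^0\|_k^2<\infty$. The profile is a multiple of the integral operator, so the range of $\Sigma^{1/2}$ is the RKHS.

### 2.3 Assumptions for Estimation

For estimation, we observe $n$ independent copies of $(A,Z,W,Y)$, with $\mathbb P(A=a)\ge1/R$. Fix $\gamma\ge\kappa>1/2$ and $\tau\ge0$.

**Assumption 2 (Random component).** The modes have the form
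$$c_j=c_j^0+j^{-\gamma}G_j,\qquad b_i=b_i^0+i^{-\gamma}G_i'.$$
The $G_j$ are i.i.d. centred Gaussian elements of $L^2(\pi)$ with covariance kernel $k_W$, and likewise the $G_i'$ with kernel $k_Z$. The three families $(b^0,c^0)$, $G$ and $G'$ are independent. Moreover, $\|m\|_{k_W}\le R$ and $\|r\|_{k_Z}\le R$.

The base modes $(b^0,c^0)$ are arbitrary and may be random. The kernels are unknown and need not be universal. The RKHS conditions concern the outcome regression and inverse propensity, as they would if $U$ were observed.

**Assumption 3 (Smoothness).** For each integer $l\ge0$, there is a non-random subspace $\mathcal S_l\subset L^2(\pi)$ of dimension at most $l$ such that, for all $j$,
$$\mathbb E\operatorname{dist}(b_j,\mathcal S_l)^2+\mathbb E\operatorname{dist}(c_j,\mathcal S_l)^2\le R\,j^{-2\kappa}(1+l)^{-2\tau}.$$

The number $\kappa-1/2$ is the smoothness of the mechanisms in the proxy. The number $\tau$ is their smoothness in $u$ per latent dimension. Taking $\tau=0$ imposes no smoothness in $u$.

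## 3. Learning from Generic Proxies

### 3.1 Identification

For sequences $x,x'$, define the following limits when they exist:
$$[x,x']_Z=\lim_{N\to\infty}\frac{\sum_{i\in\mathcal J_N}x_ix_i'}{\sum_{i\in\mathcal J_N}\bar b_i^2},\qquad
[x,x']_W=\lim_{N\to\infty}\frac{\sum_{j\in\mathcal J_N}x_jx_j'}{\sum_{j\in\mathcal J_N}\bar c_j^2}.$$
These are quadratic covariations in the spirit of Baxter (1956). Starting from $g^{(0)}=g$, set for $\ell\ge1$
$$y^{(\ell)}_j=[g^{(\ell-1)},T_{\cdot j}]_Z,\qquad g^{(\ell)}_i=[y^{(\ell)},T_{i\cdot}]_W,\qquad \mu_\ell=[y^{(\ell)},\alpha]_W .$$

**Theorem 1.** *Let Assumption 1 hold. Let $(b_i)$ and $(c_j)$ be independent of each other and generic, with profiles $\Sigma_Z$ and $\Sigma_W$. Suppose that $m\in\operatorname{range}\Sigma_W^{1/2}$ or $r\in\operatorname{range}\Sigma_Z^{1/2}$. Then, almost surely on $\mathcal V$, all the limits above exist and*
$$\beta=\lim_{t\to\infty}\sum_{\ell\ge1}\frac{(-1)^{\ell+1}t^\ell}{\ell!}\,\mu_\ell .\tag{3}$$

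The proof is in Appendix B. Formula (3) uses only the moments (2), so $Y$ and $W$ need never be observed together. It requires no knowledge of the profiles or of the latent space. In Example 1, the range condition holds for every $m$. For a continuous treatment, if the hypotheses hold at each level, Fubini's theorem gives identification of the dose-response curve almost everywhere.

The next result, proved in Appendix A, shows that Theorem 1 is not a consequence of the classical conditions.

**Proposition 1.** *Draw the two mechanisms independently, either from Example 1 with $d\ge2$, or from Example 2 with $L^2(\pi)$ infinite-dimensional. Let $m$ and $r$ be non-constant. Almost surely on $\mathcal V$:*

1. *neither equation in (1) has a solution;*
2. *in Example 1, neither proxy is complete.*

**Corollary 1.** *Take as a prior any mixture of models satisfying Theorem 1 with $\mathbb P(A=a)>0$, conditioned on $\mathcal V$. Under the joint law of the model and the data, the posterior mean of $\beta$ converges to $\beta$ almost surely.*

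### 3.2 Band-Pass PMMR

For each band $\mathcal J_N$, let $\widehat T_N$, $\hat g_N$ and $\hat\alpha_N$ be the sample versions of the corresponding blocks of (2). The first two average over units with $A=a$, and the third over all units. Put $\delta_N=\sqrt{N/n}\,\log n$.

**Step 1.** Let $\widehat N$ be the smallest power of two $N\in[\log n,\sqrt n]$ with $s_{N/2}(\widehat T_N)\le2\delta_N$. If there is none, set $\widehat N=\infty$ and $\hat\beta=0$.

**Step 2.** With $N=\widehat N$, compute
$$\hat h=\arg\min_{h\in\mathbb R^N}\ \|\widehat T_Nh-\hat g_N\|^2+\delta_N^2\|h\|^2,\qquad \hat\beta=\hat\alpha_N^\top\hat h .$$

Step 2 is PMMR within the stratum $A=a$, with both kernels equal to $\sum_{j\in\mathcal J_N}\varphi_j(x)\varphi_j(x')$. Step 1 selects the first band in which half of the singular values have fallen to the noise level. Neither step uses $\kappa$, $\tau$, $\gamma$, $R$ or the latent kernels. Define
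$$\vartheta=\frac{\big(1+2(\kappa+\tau-\gamma)\big)_+}{1+4(\kappa+\tau)} .$$

**Theorem 2.** *Under Assumptions 1 and 2, the bound*
$$|\hat\beta-\beta|\le45\cdot4^{\gamma+1}R^2\,\widehat N^{\,2\gamma-1/2}\,\frac{\log n}{\sqrt n}\tag{4}$$
*holds on $\mathcal V$ outside an event of probability $o(1)$. If Assumption 3 also holds, then in the same sense*
$$|\hat\beta-\beta|\lesssim n^{-\vartheta}\log n .$$
*Both statements are uniform over models satisfying the respective assumptions.*

The proof is in Appendix C. Given $R$ and $\gamma$, the right side of (4) can be computed from the data.

### 3.3 Optimality

**Theorem 3.** *Let the basis be localized, and let $R$ exceed a constant depending only on the basis and $\gamma$. For all large $n$ and every estimator $\tilde\beta$, some model satisfying Assumptions 1–3 has*
$$\mathbb P\Big(\mathcal V\cap\big\{|\tilde\beta-\beta|\ge n^{-\vartheta}(\log n)^{-2\tau-9}\big\}\Big)\ge\frac13 .$$

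Thus $\vartheta$ is the minimax exponent. A polynomial rate is possible exactly when $\gamma<\kappa+\tau+1/2$.

The difficulty in the lower bound is that an adversary cannot choose the random component of the mechanisms. The proof, in Appendix D, places $m$ and $r$ at opposite ends of a long chain of latent factors. It then shows that the sign of $\beta$ cannot be transmitted along the chain, using the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020).

## 4. Examples of Rates

Take $\gamma=\kappa=\nu+1/2$, so that the base and the perturbation both have smoothness $\nu$ in the proxy. Under Assumption 2, the same estimator has the following guarantees.

**Arbitrary confounder.** With $\tau=0$, the exponent is $1/(4\nu+3)$, even if $U$ is infinite-dimensional. For Brownian roughness, $\nu=1/2$, the rate is $n^{-1/5}$ up to logarithms.

**Sobolev smoothness.** Let $U\in[0,1]^d$, with $\pi$ of bounded density. Let $k_W$ and $k_Z$ be Matérn kernels with RKHS $H^{s+d/2}$, and let the base modes have $H^s$ norm $O(j^{-\kappa})$. Assumption 3 holds with $\tau=s/d$, and Theorem 2 gives
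$$\vartheta=\frac{d+2s}{(4\nu+3)d+4s}.$$

**Infinite smoothness.** If Assumption 3 holds for every $\tau$, with $R$ depending on $\tau$, the error is $n^{-1/2+o(1)}$. This covers Example 2 with a Gaussian kernel on a cube of any dimension. Two scalar proxies then give a nearly parametric rate, although by Proposition 1 neither bridge exists when $m$ and $r$ are non-constant.

## 5. Conclusion

For generic mechanisms, two scalar proxies identify a causal effect under a confounder of any dimension. Under latent RKHS assumptions, a self-tuning form of PMMR attains the minimax rate up to logarithms.

These guarantees hold almost surely or with high probability over mechanisms, not for every mechanism. They treat $m$ and $r$ as unrelated to the random fine structure of the proxies, which is a substantive assumption. For Example 1 with $d\ge2$, we prove identification and Bayesian consistency but no rate. Rates for that example, and for continuous treatments, remain open.

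## A. Failure of the Classical Conditions

In both examples, the base modes lie in the Cameron–Martin space of the perturbation. Removing them therefore preserves null sets. All claims about the examples are almost-sure properties of the mode sequences, so we take the base modes to be zero.

The modes are then independent centred Gaussians, with
$$c_j=\sum_k\sigma_{jk}\xi_{jk}\psi_k,\qquad \operatorname{Var}\langle c_j,f\rangle\lesssim j^{-2\gamma}\|f\|^2.\tag{5}$$
In Example 2, $(\lambda_k,\psi_k)$ are the eigenpairs of the kernel and $\sigma_{jk}=j^{-\gamma}\sqrt{\lambda_k}$. The same description applies to $(b_i)$.

### A.1 Proof of Proposition 1, part 1

We treat the outcome bridge. Exchanging $(b,m)$ with $(c,r)$ gives the other case.

**Step 1: a solution must solve the latent equation.** Condition on $(c_j)$, and define
$$\Gamma(t,h)=tm-h_0-\sum_{j\ge1}h_jc_j .$$
This is a Hilbert–Schmidt operator from $\mathbb R\times\ell^2$ to $L^2(\pi)$. Let $S_N=v_N^{-1}\sum_{i\in\mathcal J_N}b_i\otimes b_i$.

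By (5) and the moment calculation in Appendix B.1, $\mathbb E\langle f,(S_N-\Sigma_Z)f'\rangle^2$ tends to zero and is $\lesssim\|f\|^2\|f'\|^2$. Dominated convergence gives
$$\mathbb E\|\Gamma^*(S_N-\Sigma_Z)\Gamma\|_{\rm HS}^2\to0 .$$
The convergence is thus almost sure along a subsequence.

If a bridge has coefficients $h$, then $f=\Gamma(1,h)$ is orthogonal to every $b_i$. Hence $\langle f,\Sigma_Zf\rangle=0$, and so $f=0$. Writing $m_k$ and $1_k$ for the coefficients of $m$ and $1$ in the basis $\psi_k$, we obtain
$$m_k=h_01_k+\sum_{j\ge1}\sigma_{jk}\xi_{jk}h_j\quad\text{for all }k.\tag{6}$$

**Step 2: the latent equation has no solution.** Fix $i\ge1$ and a set $\mathcal K$ of $K$ indices. Let $z$ be the projection of $(\xi_{ik})_{k\in\mathcal K}$ onto the orthogonal complement of the two non-random vectors $(m_k/\sigma_{ik})_k$ and $(1_k/\sigma_{ik})_k$. Multiply (6) by $z_k/(K\sigma_{ik})$ and sum over $\mathcal K$:
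$$\sum_{j\ge1}h_j\eta_j=0,\qquad \eta_j=\frac1K\sum_{k\in\mathcal K}\frac{\sigma_{jk}}{\sigma_{ik}}\xi_{jk}z_k .$$
Here $\eta_i=\|z\|^2/K\to1$ in probability as $K\to\infty$. By independence,
$$\sum_{j\ne i}\mathbb E\eta_j^2\le K^{-2}\sum_{k\in\mathcal K}\sum_j(\sigma_{jk}/\sigma_{ik})^2 .$$
In Example 2 this is $O(1/K)$. In Example 1, take $\mathcal K=\{|k|\le M\}$. The inner sum is then $O(M)$, so the bound is $O(M^{1-d})$.

Along a subsequence, $\eta$ therefore converges almost surely in $\ell^2$ to the $i$th unit vector. This event does not depend on $h$. It follows that $h_i=0$ for every $i\ge1$, so $m$ is constant, a contradiction. ∎

### A.2 Proof of Proposition 1, part 2

We construct $f=\sum_kf_k\psi_k\ne0$ with $\int f\,du=0$ and $\int c_jf\,du=0$ for all $j$.

Start from $f=\psi_{k_0}$, where $|k_0|=1$. At stage $M=1,2,4,\dots$, let $e_j=\int c_jf\,du$ be the current residuals. For $M<|k|\le2M$, add the coefficients
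$$f_k=-\sum_{j\le M}\frac{\xi_{jk}e_j}{D_j},\qquad D_j=\sum_{M<|k|\le2M}\sigma_{jk}\asymp M^{d-\gamma}.$$
These normals are independent of all earlier stages. The expected squared norm $V_M$ of the added coefficients satisfies
$$V_M\lesssim M^{2\gamma-d}\sum_{j\le M}\mathbb Ee_j^2 .$$

Given the past, the change in $e_j$ has mean $-e_j1\{j\le M\}$. Its terms are independent over $k$, so its centred part has second moment at most
$$3\sum_{M<|k|\le 2M}\sigma_{jk}^2\,\mathbb Ef_k^2\lesssim\max(M,j)^{-2\gamma}V_M .$$
After stage $M$, a residual with $j\le M$ equals this centred part. A residual with $j>M$ equals its initial value plus all centred parts so far, and these are orthogonal. In either case,
$$\mathbb Ee_j^2\lesssim\max(M,j)^{-2\gamma}\Big(1+\sum_{M'\le M}V_{M'}\Big).$$
Consequently $V_{2M}\lesssim M^{1-d}(1+\sum_{M'\le M}V_{M'})$.

Since $d\ge2$, the product $\prod_M(1+CM^{1-d})$ over powers of two converges, so $\sum_MV_M<\infty$. The construction thus converges almost surely in $L^2$, and each residual tends to zero. Dividing $f$ by the density of $\pi$ gives a nonzero $l$ with $\mathbb E[l(U)\mid A=a,W]=0$. The proof for $Z$ is the same. ∎

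## B. Identification

### B.1 The examples are generic

Remove the base modes as in Appendix A. In Example 2, $j^{2\gamma}\operatorname{Var}\langle c_j,f\rangle$ is the quadratic form of the integral operator of $k$. In Example 1, with $p$ the density of $\pi$, dominated convergence gives
$$j^{2\gamma}\operatorname{Var}\langle c_j,f\rangle=\sum_kj^{2\gamma}\sigma_{jk}^2\,(fp)_k^2\longrightarrow4^\gamma\sigma^2\langle f,pf\rangle .$$
The limiting operator is a multiple of multiplication by $p$, which is boundedly invertible.

Take $v_N$ proportional to $\sum_{j\in\mathcal J_N}j^{-2\gamma}$. By polarization, $v_N^{-1}\sum_{j\in\mathcal J_N}\langle c_j,f\rangle\langle c_j,f'\rangle$ has mean converging to $\langle f,\Sigma f'\rangle$. By (5) and independence, its variance is $\lesssim\|f\|^2\|f'\|^2/N$. This is summable over powers of two, which gives almost-sure convergence. ∎

### B.2 Proof of Theorem 1

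Write $Bf=(\langle b_i,f\rangle)_i$ and $Cf=(\langle c_j,f\rangle)_j$. Definition 1 and polarization give, for fixed $f$ and $f'$, almost surely
$$[Bf,Bf']_Z=\langle\Sigma_Zf,f'\rangle,\qquad[Cf,Cf']_W=\langle\Sigma_Wf,f'\rangle .$$
By independence and Fubini's theorem, the first identity also holds with $f'=c_j$, and the second with $f'=b_i$.

By (2), $g=Bm$, $T_{\cdot j}=Bc_j$, $T_{i\cdot}=Cb_i$ and $\alpha=Cr$. The functions $m_\ell=(\Sigma_W\Sigma_Z)^\ell m$ are non-random. Induction, using countably many of the identities above, gives almost surely
$$y^{(\ell)}=C\Sigma_Zm_{\ell-1},\qquad g^{(\ell)}=Bm_\ell,\qquad\mu_\ell=\langle m_\ell,r\rangle .$$
The series in (3) therefore equals $\beta-\langle e^{-t\Sigma_W\Sigma_Z}m,r\rangle$. This is the exponential regularization of Showalter (1967), applied in the latent space.

Suppose that $m=\Sigma_W^{1/2}f$. The operator $K=\Sigma_W^{1/2}\Sigma_Z\Sigma_W^{1/2}$ is positive and injective. By the spectral theorem,
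$$e^{-t\Sigma_W\Sigma_Z}m=\Sigma_W^{1/2}e^{-tK}f\longrightarrow0 .$$
If instead $r\in\operatorname{range}\Sigma_Z^{1/2}$, the same argument applied to the adjoint gives $e^{-t\Sigma_Z\Sigma_W}r\to0$. ∎

### B.3 Proof of Corollary 1

The moments (2) are almost-sure limits of sample averages. By Theorem 1, $\beta$ is almost surely equal to a measurable function of the infinite data sequence. Since $|\beta|\le1$, martingale convergence gives the claim, as in Doob's consistency theorem. ∎

## C. Proof of Theorem 2

Within a band, we write $T,g,\alpha$ for the corresponding blocks. Put $H=2^{\gamma+1}RN^{\gamma-1/2}\ge1$.

**Lemma 1.** *Under Assumptions 1 and 2, for large $N$ and with probability at least $1-2e^{-cN}$, there are $h^*,q^*\in\mathbb R^N$ of norm at most $H$ such that*
$$\alpha^\top h^*=\beta,\qquad\|Th^*-g\|\le s_{N/2}(T)H,\qquad\|T^\top q^*-\alpha\|\le s_{N/2}(T)H .$$
*Here $c>0$ is an absolute constant.*

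*Proof.* Since $\|m\|_{k_W}\le R$, the kernel $k_W-m\otimes m/R^2$ is positive semidefinite. We can therefore realize the modes as
$$c_j=c_j^1+x_jm/R,$$
where the $x_j\sim\mathcal N(0,j^{-2\gamma})$ are independent of each other and of $(b,c^1)$.

Let $T^1_{ij}=\langle b_i,c_j^1\rangle$ and $\alpha^1_j=\langle c_j^1,r\rangle$. Then
$$T=T^1+gx^\top/R,\qquad\alpha=\alpha^1+\beta x/R .$$
Let $F$ be the orthogonal complement of $\alpha^1$ and of the leading $N/2$ right singular vectors of $T^1$. It is independent of $x$ and has dimension at least $N/2-1$.

Given $F$, the projection $x_F$ has covariance at least $(2N)^{-2\gamma}I_F$. A chi-squared tail bound gives $\|x_F\|^2\ge(2N)^{-2\gamma}N/4$ with probability at least $1-e^{-cN}$.

On that event, set $h^*=Rx_F/\|x_F\|^2$. Then $\|h^*\|\le H$ and $x^\top h^*=R$. It follows that $\alpha^\top h^*=\beta$ and $Th^*-g=T^1h^*$. Since $T-T^1$ has rank at most one,
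$$\|T^1h^*\|\le s_{N/2+1}(T^1)H\le s_{N/2}(T)H .$$
Exchanging the two proxies gives $q^*$. ∎

**Sampling error.** We use the matrix Bernstein inequality (Tropp, 2012). Let $X_k$ be i.i.d. centred $d_1\times d_2$ matrices with $\|X_k\|\le B$ and $\|\mathbb EX_kX_k^\top\|,\|\mathbb EX_k^\top X_k\|\le V$. Then
$$\mathbb P\Big(\Big\|\frac1n\sum_{k\le n}X_k\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{nx^2}{2V+2Bx/3}\Big).$$
Condition on mechanisms in $\mathcal V$. With probability $1-o(1)$, at least $n/(2R)$ units have $A=a$. For each of our three averages, the band bound and the density bound give $B,V\lesssim N$. A union bound shows that, with probability $1-o(1)$,
$$\|\widehat T_N-T\|,\ \|\hat g_N-g\|,\ \|\hat\alpha_N-\alpha\|\le\delta_N\tag{7}$$
in every candidate band. Because $N\ge\log n$, the conclusion of Lemma 1 also holds in every candidate band with probability $1-o(1)$.

**Proof of (4).** We may assume $N=\widehat N<\infty$, and we drop the subscript $N$. Step 1 and (7) give $s_{N/2}(T)\le3\delta$. Hence $\|\widehat Th^*-\hat g\|\le5\delta H$. Comparing the objective at $\hat h$ and at $h^*$ gives
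$$\|\hat h\|\le6H,\qquad\|\widehat T\hat h-\hat g\|\le6\delta H .$$
For $e=\hat h-h^*$, we obtain $\|e\|\le7H$ and $\|Te\|\le11\delta H+7\delta H$. Since $\alpha^\top h^*=\beta$,
$$\hat\beta-\beta=(\hat\alpha-\alpha)^\top\hat h+(\alpha-T^\top q^*)^\top e+q^{*\top}Te .$$
The three terms are bounded in absolute value by $6\delta H$, $21\delta H^2$ and $18\delta H^2$. Their sum is at most $45\delta H^2$, which is (4).

**Size of $\widehat N$.** Let $N$ be the smallest power of two above $n^{1/(1+4\kappa+4\tau)}$. It is a candidate for large $n$. Let $P$ project onto $\mathcal S_{N/4}$, and split
$$T_{ij}=\langle Pb_i,Pc_j\rangle+\langle(I-P)b_i,(I-P)c_j\rangle .$$
The first matrix has rank at most $N/4$. The second is a product of two Hilbert–Schmidt operators. By Assumption 3, its expected nuclear norm is $\lesssim N^{1-2\kappa-2\tau}$. Thus
$$\mathbb E\,s_{N/2}(T)\lesssim N^{-2\kappa-2\tau}\le\sqrt{N/n}.$$
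By Markov's inequality, $s_{N/2}(T)\le\delta_N$ with probability $1-O(1/\log n)$. Together with (7), this gives $\widehat N\le N$. Substituting in (4) proves the rate when $\vartheta>0$.

When $\vartheta=0$, use instead the factorization $T=BC^*$, $g=Bm$, $\alpha=Cr$, with $B$ and $C$ as in Appendix B.2, only to note that the target is bounded: $|\beta|\le1$. In this case we understand the estimator to be truncated to $[-1,1]$, so that its error is at most $2$. Truncation never increases the error and can be applied in all cases. ∎

## D. Proof of Theorem 3

Write $\bar\kappa=\kappa+\tau$ and $\Delta=(1+2\bar\kappa-2\gamma)_+$. Set
$$N=\lceil n^{1/(1+4\bar\kappa)}\rceil,\qquad J=\lceil n^{\max\{1,\,2/(2\kappa-1)\}}\rceil,\qquad L=\lceil\log_2J\rceil,$$
$$\eta=(\log n)^{-\tau-2},\qquad t=N^{-\Delta}(\log n)^{-2\tau-7}.$$
Then $L\asymp\log n$, $N^{-\Delta}\asymp n^{-\vartheta}$, and $N^2\le J$ for large $n$.

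### D.1 Two models

Let $\pi$ be uniform on the smallest hypercube carrying distinct non-constant Walsh functions
$$\psi_1,\dots,\psi_L,\ \chi_1,\chi_1',\dots,\chi_N,\chi_N' .$$
These functions are orthonormal, centred and $\pm1$-valued, and the cube has $O(n)$ points. Put $\psi_0=0$. With all $\xi,\xi',\zeta,\zeta'$ independent standard normals, define
$$c_j=\eta j^{-\kappa}\Big(j^{-\tau}\chi_j'1\{j\le N\}+\sum_{i\le N}i^{-1/2-\tau}\zeta_{ij}\chi_i\Big)+j^{-\gamma}\sqrt t\sum_{l=1}^L\xi_{lj}\psi_l,$$
$$b_i=\eta i^{-\kappa}\Big(i^{-\tau}\chi_i1\{i\le N\}+\sum_{j\le N}j^{-1/2-\tau}\zeta'_{ij}\chi_j'\Big)+i^{-\gamma}\Big(\frac{2\xi'_{0i}}R+\sqrt t\sum_{l=1}^L\xi'_{li}(\psi_l-\psi_{l-1})\Big).$$
The terms carrying $\eta$ are the base modes. For a sign $S\in\{\pm1\}$, let
$$m=S\sqrt{t/L}\,\sum_{l=1}^L\psi_l,\qquad r=1+\sqrt{t/L}\,\psi_L .$$
Then $\beta=St/L$.

We have $\|m\|_{k_W}=1$. Since $\psi_L=\sum_l(\psi_l-\psi_{l-1})$, we also have $\|r\|_{k_Z}^2\le R^2/4+1$. So Assumption 2 holds.

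For Assumption 3, list the constant function first and then the Walsh functions in the order displayed. Let $\mathcal S_l$ span the first $l$ entries. Weight the expected squared coefficient at position $p$ by $p^{2\tau}$. For either $j$th mode, the weighted sum is at most
$$j^{-2\kappa}\big(4/R^2+O(L^{2\tau}(tL+\eta^2\log n))\big)=j^{-2\kappa}\big(4/R^2+o(1)\big).$$
This implies Assumption 3.

Let $\mathbb P(A=a)=1/2$. In the other arm, let $U$ have density $2r-1$, let $Z$ be independent and uniform, and let $Y=0$. Given $A=a$ and $U=u$, let $(Y,W)$ be independent of $Z$, with density
$$\tfrac12\big(\rho(w\mid u)+y\,m(u)\big),\qquad y=\pm1 .$$
Assumption 1 holds whenever this density is nonnegative. Elsewhere on $\mathcal V$, take $Y$ conditionally independent of both proxies.

In the first case, the observed density of $(Y,Z,W)$ given $A=a$ is
$$\tfrac12\Big(1+\sum_i(\bar b_i+yg_i)\varphi_i(z)+\sum_{i,j}T_{ij}\varphi_i(z)\varphi_j(w)\Big).\tag{8}$$
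In the other arm, $W$ has density $1+2\sum_j\alpha_j\varphi_j$. With $\xi_{0j}=0$, orthonormality gives
$$\bar b_i=\frac{2i^{-\gamma}\xi'_{0i}}R,\qquad g_i=\frac{t\,i^{-\gamma}}{\sqrt L}S\xi'_{1i},\qquad\alpha_j=\frac{t\,j^{-\gamma}}{\sqrt L}\xi_{Lj},$$
$$T_{ij}=T^0_{ij}+t(ij)^{-\gamma}\sum_{l=1}^L\xi'_{li}(\xi_{lj}-\xi_{l-1,j}),\tag{9}$$
where
$$T^0_{ij}=\eta^2(ij)^{-\kappa}\big(i^{-1/2-2\tau}\zeta_{ij}1\{i\le N\}+j^{-1/2-2\tau}\zeta'_{ij}1\{j\le N\}\big).$$
The $T^0_{ij}$ are independent centred Gaussians. If $ij\le N^2$, then $\min(i,j)\le\sqrt{ij}\le N$, so
$$\operatorname{Var}T^0_{ij}\ge\eta^4(ij)^{-2\bar\kappa-1/2}.\tag{10}$$

### D.2 Validity and truncation

By a union bound, the following holds with probability $1-o(1)$. Each normal above, and each value $b_i(u)$ or $c_j(u)$, lies within $C\sqrt{\log(nij)}$ standard deviations of its mean. An absent index is read as $1$.

Localization gives $\sum_{j\in\mathcal J_M}|\varphi_j|\lesssim\sqrt M$. Since $\gamma>1/2$, the series $\sum_ii^{-\gamma}\xi'_{0i}\varphi_i$ is almost surely bounded, and its law does not depend on $n$. For large $R$, we thus have $\|\sum_i\bar b_i\varphi_i\|_\infty\le1/4$ with probability at least $0.95$.

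Let $\mathcal G$ be the intersection of these two events, so $\mathbb P(\mathcal G)\ge0.9$ for large $n$. On $\mathcal G$, sum over bands and use $\kappa>1/2$. Apart from $\sum_i\bar b_i\varphi_i$, the absolute values of all non-constant terms in the two mechanisms and in (8) sum to $o(1)$, uniformly. This remains true when (9) is expanded term by term. Also $\|m\|_\infty=o(1)$. Hence $\mathcal G\subset\mathcal V$, and (8) applies on $\mathcal G$.

Now delete the sum in (9) whenever $\max(i,j)>J$. On $\mathcal G$, the squared $L^2$ change in (8) is
$$\lesssim J^{1-2\kappa}\log^4n=o(1/n).$$
Both densities are bounded below, so the laws of the $n$-samples differ by $o(1)$ in total variation. We work with the truncated law from now on.

### D.3 A more informative experiment

Draw $S$ uniformly. Form a graph with $2L$ layers
$$\xi_1',\ \xi_1,\ \xi_2',\ \xi_2,\ \dots,\ \xi_L',\ \xi_L .$$
Each layer has $J$ vertices, one for each of its first $J$ coordinates, and consecutive layers are completely joined.

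For an edge $e$ with indices $(i,j)$, let $\varepsilon_e$ be the product of the signs at its endpoints. The edge contributes $x_e\varepsilon_e$ to (9), where $x_e$ is determined by the magnitudes. We condition on magnitudes that obey the bounds in D.2, an event of probability $1-o(1)$. Then $|x_e|\lesssim t(ij)^{-\gamma}\log n$.

Reveal the following side information:

- all magnitudes $|\xi_{lj}|$ and $|\xi'_{li}|$;
- the sequences $\xi_0'$, $S\xi_1'$ and $\xi_L$;
- the entries $T^0_{ij}$ with $ij>N^2$.

In addition, reveal one observation $O_e$ per edge, independently given the signs.

- If $ij\le N^2$, let $O_e\sim\mathcal N\big(x_e\varepsilon_e,\operatorname{Var}(T^0_{ij})/(2L-1)\big)$. We couple these so that their sum over the $2L-1$ edges with indices $(i,j)$ is $T_{ij}$.
- If $ij>N^2$, let $O_e$ be a Poisson process on $[0,1]^2$ with intensity $n(\omega1_e+x_e\varepsilon_e\,\varphi_i\otimes\varphi_j)$. Here $1_e$ indicates the support of $\varphi_i\otimes\varphi_j$.

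Each point lies in $O(\log^3n)$ of these supports. We can therefore choose $\omega\asymp\log^{-3}n$ with $\omega\sum_e1_e\le1/2$. The intensities are nonnegative because $t\log n=o(\omega)$.

This experiment can simulate the data on $\mathcal G$. Superpose the edge processes, and give each point an independent fair mark $y$. Subtract their total marked intensity from $n$ times the truncated density (8). The remainder depends only on revealed quantities, and it is nonnegative by D.2. Add a Poisson process with that intensity.

The law of the other arm is known from $\xi_L$, so we can generate it too. The result is a Poisson sample of mean size $2n$ from the truncated law. With probability $1-o(1)$, it supplies $n$ independent observations.

### D.4 The sign cannot be recovered

Let $H_e^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$, where $P_\pm$ are the laws of $O_e$ given $\varepsilon_e=\pm1$. For a Gaussian edge, (10) gives
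$$H_e^2\le\frac{(2L-1)x_e^2}{\operatorname{Var}T^0_{ij}}\lesssim\frac{t^2\log^3n}{\eta^4}\,\frac{(ij)^{1+2\bar\kappa-2\gamma}}{\sqrt{ij}}\le\frac{t^2N^{2\Delta}\log^3n}{\eta^4\sqrt{ij}} .$$
For a Poisson edge, $n\le N^{1+4\bar\kappa}$ and $ij>N^2$ give
$$H_e^2\le\frac{2nx_e^2}\omega\lesssim\frac{t^2N^{2\Delta}\log^5n}{\sqrt{ij}} .$$
By the choice of $t$, for large $n$ both bounds are at most
$$p_e=\frac1{8(1+\log J)\sqrt{ij}} .$$

We use the strong data-processing inequality for binary-input channels (Polyanskiy and Wu, 2017). For every Markov chain $S\to\varepsilon_e\to O_e$, it states that
$$I(S;O_e)\le H_e^2\,I(S;\varepsilon_e).$$
Apply it conditionally on all other revealed information. By the chain rule, the total information about $S$ does not decrease if $O_e$ is replaced by an erasure channel that reveals $\varepsilon_e$ with probability $p_e$. Make this replacement for each edge in turn, and call the revealed edges *open*.

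Suppose that no open path joins the first layer to the last. Flip $S$, the whole sequence $\xi_1'$, and every other sign connected to the first layer by open edges. This preserves the prior and everything revealed. Hence $S$ is conditionally uniform, and the information about $S$ is at most $\log2$ times the probability of an open crossing.

A crossing contains a self-avoiding path of $\ell=2L-1$ edges starting in the first layer. At each step there are at most two choices of layer. The expected number of such open paths is therefore at most
$$\frac{2^\ell}{\big(8(1+\log J)\big)^\ell}\Big(\sum_{i\le J}i^{-1/2}\Big)^2\Big(\sum_{i\le J}i^{-1}\Big)^{\ell-1}\le4J\cdot4^{-\ell}=o(1).$$
By Pinsker's inequality, every test of $S$ in this experiment errs with probability at least $1/2-o(1)$.

Apply this to the sign of $\tilde\beta$, computed from the simulated sample. A wrong sign implies $|\tilde\beta-\beta|\ge t/L$. By D.2 and D.3, averaging over $S$,
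$$\mathbb P\big(\mathcal G\cap\{|\tilde\beta-\beta|\ge t/L\}\big)\ge\tfrac12-0.1-o(1)\ge\tfrac13 .$$
One of the two values of $S$ attains this bound. Finally, $\mathcal G\subset\mathcal V$ and $t/L\asymp n^{-\vartheta}(\log n)^{-2\tau-8}$, which proves the theorem. ∎
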